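# The query complexity of score estimation in fixed dimension, and when reverse diffusion is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse diffusion replaces sampling from $\mu\propto e^{-V}$ by estimating the scores of its Gaussian convolutions. We determine how many queries to $V$ this second problem needs, up to logarithmic factors, in every fixed dimension $d$. For targets of unit scale with $\nabla^2V\preceq\beta\,\mathrm{Id}$ and log-Sobolev constant $C\in[1,\infty]$, the answer at noise level $\sigma$ is
$$\min\big\{(\beta\sigma^2)^{d/2},\ \ (\beta\sigma^2)^{(d-1)/2}+\beta C,\ \ \beta C\sigma^{-d}\big\}.$$
Self-normalized importance sampling attains the first term. The second is attained by a new estimator that scans only the boundary of a box. Consequently, the hardest score costs no more than one sample exactly when $C$ is at least of order $\beta^{(d-3)/2}$, which always holds for $d\le3$. For $d\ge4$ and $C=1$, a sample costs $\beta$ queries and the hardest score costs $\beta^{(d-1)(d+2)/(4d-2)}$.

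## 1 Introduction

We want to sample from a density $\mu\propto e^{-V}$ on $\mathbb R^d$ using few evaluations of $V$. A local Markov chain does so at a cost proportional to the log-Sobolev constant of $\mu$, which is very large when $\mu$ has well-separated modes.

**From sampling to scores.** Reverse diffusion avoids this constant. Given the scores of noisy versions of $\mu$, it samples under very weak assumptions (Benton et al., 2024). Those scores must, however, be computed from $V$. Vacher, Chehab and Korba (2025) showed that in fixed dimension a self-normalized Monte Carlo estimator computes them with polynomially many queries. Their result covers dissipative targets whose potential has a Hessian bounded from above.

**What remains open.** A polynomial bound leaves three questions unanswered.

1. What is the right exponent, and how does it depend on the noise level?
2. Do scores become cheaper when the target is less multi-modal, as samples do?
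3. Is anything lost by reducing sampling to score estimation?

They are parts of one problem. *In fixed dimension, what is the query complexity of score estimation, and when does it equal that of sampling?*

**Our contributions.** We solve this problem up to logarithmic factors, with matching upper and lower bounds in the curvature, the log-Sobolev constant and the noise level.

First, the self-normalized estimator is optimal when nothing is assumed about isoperimetry. Second, isoperimetry removes exactly one dimension from the local search that this estimator performs, and we give an algorithm that realizes the gain. Third, the reduction to scores loses nothing for sufficiently multi-modal targets, and nothing in dimensions up to three. In all other cases it loses a factor that we compute.

Section 2 discusses earlier work and Section 3 states the results. Section 4 describes the estimator and Section 5 outlines the proof. The appendices contain the full arguments.

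## 2 Related work

**Monte Carlo score estimators.** Scores have been estimated by inner Langevin chains (Huang et al., 2024a,b), by rejection sampling (He et al., 2024) and by self-normalized importance sampling (Saremi et al., 2024; Akhound-Sadegh et al., 2024). Closest to us are Vacher et al. (2025), from whom we take the fixed-dimension viewpoint and the one-sided curvature assumption. These works study particular estimators. We know of no earlier result that identifies the optimal cost.

**Query complexity of sampling.** Without isoperimetry, He and Zhang (2025) determined the cost of sampling a smooth target up to a constant in the exponent. Their lower bound hides a narrow mode, as does that of Ge et al. (2018). Under a log-Sobolev inequality, the proximal sampler is nearly linear in the condition number $\kappa$ (Chen et al., 2022). Zhou and Suzuki (2026) proved a matching $\Omega(\kappa)$ bound for $d\gtrsim\log^2\kappa$, by hiding mass while controlling the log-Sobolev constant. Our first family of hard targets follows the same principle. Our second is different: it is easy to find some mode, but hard to find the one that produced a given noisy observation.

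**Obstructions for diffusions.** Ghio et al. (2024) and Montanari and Vu (2025) describe high-dimensional distributions that are easy to sample but appear hard to denoise. Their evidence rests on statistical physics or on conjectured computational gaps. Our bounds are unconditional and give a separation already in dimension four. Xun and Price (2026) bound the number of calls that a sampler makes to a score oracle, whereas we study the cost of answering one call.

**Tools.** Lattice walks for sampling go back to Applegate and Kannan (1991). We analyze ours with the spectral-profile argument of Goel et al. (2006). Our boundary walk is a version of the collapsed chain of Aldous and Fill (2002). Launching trajectories from an interface is also a familiar idea in rare-event simulation (van Erp et al., 2003).

## 3 Main result and application to reverse diffusion

We write $a\lesssim b$ or $a=O(b)$ if $a\le cb$, and $a\lessapprox b$ if $a\le c(\log\beta)^c\,b$, where $c$ depends only on $d$. The two-sided versions are $\asymp$ and $\approx$. We write $\nu(f)=\int f\,d\nu$ and identify measures with their densities.

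### 3.1 Main result

**Assumption 1 (Semi-log-convexity).** *The potential $V$ is twice continuously differentiable and $\nabla^2V\preceq\beta\,\mathrm{Id}$, where $\beta\ge3$.*

**Assumption 2 (Unit scale).** *We have $\int\|x\|^2d\mu\le1$.*

Assumption 2 fixes the unit of length. After rescaling, these assumptions cover every target considered by Vacher et al. (2025), including all finite Gaussian mixtures.

**Assumption 3 (Log-Sobolev constant).** *For some $C\in[1,\infty]$, every bounded Lipschitz $f$ satisfies $\mathrm{Ent}_\mu(f^2)\le2C\,\mu(\|\nabla f\|^2)$.*

The constant $C$ measures multi-modality, and $C=\infty$ imposes no restriction.

Let $Z=X+\sigma G$, where $X\sim\mu$ and $G\sim\mathcal N(0,\mathrm{Id})$ are independent. Let $p_\sigma$ be the density of $Z$. Let $q_z$ be the posterior law of $X$ given $Z=z$, and $\bar x(z)$ its mean. Tweedie's formula reads
$$\nabla\log p_\sigma(z)=(\bar x(z)-z)/\sigma^2 .$$
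The Ornstein–Uhlenbeck process at time $t$ has the law of $e^{-t}Z$ with $\sigma^2=e^{2t}-1$. Up to rescaling, these are therefore the scores used in reverse diffusion.

A *score estimator* is a randomized algorithm that knows $d,\beta,C,\sigma$. It receives $Z$, queries $V$ adaptively and returns a vector $\hat s$. Let $Q_\epsilon(\sigma)$ be the least $q\ge1$ such that some estimator making at most $q$ queries satisfies
$$\sigma^2\,\mathbb E\|\hat s-\nabla\log p_\sigma(Z)\|^2\le\epsilon$$
for every target obeying Assumptions 1–3. The trivial estimate $\hat s=0$ achieves $\epsilon=d$. Put
$$\kappa=\beta C,\qquad M=\sigma\sqrt\beta,\qquad \Psi(\sigma)=\min\big\{M^d,\ M^{d-1}+\kappa,\ \kappa\sigma^{-d}\big\}.$$

**Theorem 1 (Main result).** *For every $d\ge1$ there is $c=c(d)$ such that the following holds for all $\beta\ge3$, $C\in[1,\infty]$, $\beta^{-1/2}\le\sigma\le1$ and $0<\epsilon\le1/100$.*

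*(i) $Q_\epsilon(\sigma)\le c\,\epsilon^{-c}(\log\beta)\,\Psi(\sigma)$.*

*(ii) If $\sigma\le1/(c\log^c\beta)$, then $Q_\epsilon(\sigma)\ge\Psi(\sigma)/(c\log^c\beta)$. This remains true if the targets satisfy $\|\nabla^2V\|\le\beta$ and each query returns the normalized density with its first two derivatives.*

*Both bounds also hold for drawing from $q_Z$ with expected total variation error at most $\epsilon$.*

When $\kappa\le\beta^{(d-1)/2}$ there are four regimes. In the table, $M_*=(\kappa\beta^{d/2})^{1/(2d-1)}$.

| Noise level | Complexity | Optimal method |
|---|---|---|
| $M\le\kappa^{1/d}$ | $M^d$ | Search a box around $Z$ |
| $\kappa^{1/d}\le M\le\kappa^{1/(d-1)}$ | $\kappa$ | Scan its boundary, then walk inside |
| $\kappa^{1/(d-1)}\le M\le M_*$ | $M^{d-1}$ | Scan its boundary, then walk inside |
| $M\ge M_*$ | $\kappa\sigma^{-d}$ | Sample globally until a point lands in the box |

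**Comparison with the self-normalized estimator.** In our notation, the estimator analyzed by Vacher et al. (2025) is
$$\hat s_n(z)=\frac1\sigma\,\frac{\sum_{i=1}^nG_i\,e^{-V(z+\sigma G_i)}}{\sum_{i=1}^ne^{-V(z+\sigma G_i)}},$$
with independent standard Gaussians $G_i$. Their error bound carries a factor $\beta^{d+3}$. The correct power is $d/2$.

**Proposition 2.** *Under Assumption 1 alone, if $M\ge1$ and $n\ge256M^d$, then*
$$\sigma^2\,\mathbb E\|\hat s_n(Z)-\nabla\log p_\sigma(Z)\|^2\lesssim(M^d/n)^{1/16}\log n .$$

By Theorem 1(ii), this estimator is optimal at constant accuracy, up to logarithms, whenever $M^d\le\kappa$. This includes the case $C=\infty$.

### 3.2 Application to reverse diffusion

Reverse diffusion passes through all noise levels, so the relevant cost is that of the hardest score. Let $Q^{\rm samp}$ be the number of queries needed to sample from $\mu$ within total variation $1/10$, over the same class of targets.

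**Corollary 3 (The price of the reduction).** *We have $Q^{\rm samp}\approx\min\{\kappa,\beta^{d/2}\}$ and*
$$\sup_{\beta^{-1/2}\le\sigma\le1}Q_{1/100}(\sigma)\ \approx\ Q^{\rm samp}\cdot\max\Big\{1,\ \frac{\beta^{(d-3)/2}}{C}\Big\}^{d/(2d-1)} .$$

For $C=1$ and $d\ge3$, sampling has exponent $1$ in $\beta$, and score estimation has exponent
$$\frac{(d-1)(d+2)}{4d-2}.$$
This equals $1$ for $d=3$, $9/7$ for $d=4$ and $14/9$ for $d=5$. It grows like $d/4$.

The lower bound applies to scores computed afresh at each step. It also applies to scores obtained from a trained model, with the training queries counted. It does not apply to a method that first draws $X$ by another algorithm and then steers its trajectory towards that point. As Montanari and Vu (2025) observe, such a method samples correctly without estimating any score.

## 4 Our score estimator

### 4.1 From the density to a lattice

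Let $h=\beta^{-1/2}$ and $\mathbb L=h\mathbb Z^d$. Write $u\sim v$ if $\|u-v\|_\infty\le h$, and let $K_v=v+[-h/2,h/2)^d$. For $v\in\mathbb L$ define
$$W(v)=h^d\sum_{u\in\mathbb L,\ u\sim v}\mu(u),\qquad w=W/W(\mathbb L).$$
Up to the unknown normalization of $\mu$, one value of $W$ costs $3^d$ queries.

By Assumption 1, $\log\mu+\frac\beta2\|\cdot-x\|^2$ is convex. Jensen's inequality therefore gives
$$\mu(x)\le e^{\beta\,\mathbb E\|Y-x\|^2/2}\,\mathbb E\mu(Y)$$
for every bounded random vector $Y$ with mean $x$. Taking for $Y$ a random corner of a lattice cube containing $x$ yields
$$h^d\mu(x)\le e^{d/8}\,W(v)\qquad\text{whenever }\|x-v\|_\infty\le h. \tag{1}$$
Taking $Y$ uniform on $K_x$ yields
$$h^d\mu(x)\le e^{d/24}\mu(K_x)\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$
In particular, $W(\mathbb L)\asymp1$ and $\sup\mu\lesssim\beta^{d/2}$.

Given $z$ and a tolerance $\theta\in(0,1/2)$, set
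$$R=1+2\sqrt{\log(1/\theta)},\qquad B=\{v\in\mathbb L:\|v-z\|_\infty\le R\sigma\},\qquad g_z(x)=e^{-\|x-z\|^2/(2\sigma^2)}.$$
Let $w_B$ be $w$ conditioned on $B$. Our posterior sampler repeats two steps.

1. Draw $v\sim w_B$, then draw $x$ uniformly in $K_v$.
2. Accept $x$ with probability $e^{-d/8}h^d\mu(x)g_z(x)/W(v)$.

By (1), this is a probability, and it does not involve the normalization of $\mu$. If a prescribed number of attempts all fail, the sampler returns $z$. The score estimate is $(\hat x-z)/\sigma^2$, where $\hat x$ is the average of several independent outputs.

### 4.2 Three ways to sample in a box

The *lattice walk* stays put with probability $1/2$. Otherwise it proposes a uniform $u\sim v$ from its state $v$, and accepts with probability $\min\{1,W(u)/W(v)\}$. Let $\partial B$ be the set of sites of $B$ that have a neighbor outside $B$.

**(a) Enumeration.** Evaluate $W$ on all of $B$.

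**(b) Boundary walk.** Draw a few samples from $w$ with the lattice walk, and return the first that lies in $B$. If none does, evaluate $W$ on $\partial B$ and start a chain from $w_{\partial B}$. At each step, make one of two moves with equal probability:

- take a step of the lattice walk, rejecting any exit from $B$;
- if the state is in $\partial B$, redraw it from $w_{\partial B}$, and otherwise stay.

**(c) Global rejection.** Draw samples from $w$ with the lattice walk until one lies in $B$.

Method (b) is the new ingredient. Even when $\mu$ mixes quickly, its restriction to a box may split into isolated pieces. But each piece must communicate with the rest of space, and it can only do so through the boundary. Redrawing on the boundary reconnects all the pieces.

## 5 Outline of the proof

### 5.1 The upper bound

**Lemma 4 (Lattice walk).** *The Dirichlet form $\mathcal E$ of the lattice walk satisfies $\mathrm{Var}_w(f)\lesssim\kappa\,\mathcal E(f)$ for bounded $f$. For $\tau\in(0,1/2)$, the walk started at $0$ is within $\tau$ of $w$ in total variation after $O(\kappa\log(\kappa/\tau))$ steps.*

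**Lemma 5 (Sampling in a box).** *Methods (a), (b) and (c) draw from $w_B$ within total variation $\tau\in(0,1/2)$ using, respectively,*
$$O(|B|),\qquad O\Big(|\partial B|+\kappa\log\tfrac1\tau\log\tfrac\kappa\tau\Big),\qquad O\Big(\tfrac\kappa\alpha\log\tfrac1\tau\log\tfrac\kappa{\alpha\tau}\Big)$$
*queries. The guarantee for (c) assumes $w(B)\ge\alpha$.*

At constant tolerance, $|B|\lesssim M^d$ and $|\partial B|\lesssim M^{d-1}$. For typical $Z$ we also have $w(B)\gtrsim\sigma^d$. These estimates give the three terms of $\Psi$. The proofs are in Appendices A and B.

### 5.2 The lower bound

We place about $\sigma^{-d}$ narrow modes at independent random positions. They are far enough apart that the score at $Z$ reveals the mode that produced $Z$. The difficulty is to connect them well enough for Assumption 3 without making that mode easy to find.

Choose $A\ge10d$ large, and then $\eta\le1/10$ small, both depending only on $d$, so that
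$$\mathbb E\big[(A/2+\|G\|)^2(\mathbf 1_{\|G\|\ge A/2-1}+\eta)\big]\le1/200. \tag{3}$$
For now assume that $C<\infty$, that $\sigma\le1/(2A)$, and that $M$ exceeds a large constant $M_0(d)$.

Take $N=\lfloor1/(2A\sigma)\rfloor^d\asymp\sigma^{-d}$ cubes $D_i\subset[1,2]^d$ of side $A\sigma$, at mutual distance at least $A\sigma$. Draw $b_i$ uniformly in $D_i$, independently.

Let $\phi$ be the density proportional to $(1-\|x\|^2/h^2)_+^m$, where $m=\lceil\log\beta\rceil+3$. Write $\phi_a=\phi(\cdot-a)$. For $h\le s\le1$, define a density on $\mathbb R$ by
$$\pi_s(x)\propto e^{-x^2/2}\big(1+(x^2+s^2)^{-1/2}\big).$$
Our targets have the form
$$\mu=\frac\eta2\,\mu_0+\frac1N\sum_{i=1}^N\Big[(1-\eta)P_i+\frac\eta2T_i\Big],\qquad\mu_0=\pi_\rho^{\otimes d'}\otimes\pi_h^{\otimes(d-d')}. \tag{4}$$
The hidden components are attached to the known component $\mu_0$ at points that we call *anchors*.

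**Family I (needles).** Take $d'=d$ and $\rho=1$, and set
$$k=\lceil M\kappa^{-1/d}\rceil,\qquad r=\frac{\sigma}{40dk},\qquad\Gamma=r\{0,\dots,k-1\}^d,\qquad P_i=T_i=k^{-d}\sum_{y\in\Gamma}\phi_{b_i+y}.$$
The anchors are the points $b_i+y$.

**Family II (tubes).** This family is used only if $M^{d-1}>\kappa$, which forces $d\ge4$. Take
$$d'=d-1,\qquad\rho=\min\{1,h(\kappa N)^{1/d'}\},\qquad r=\rho N^{-1/d'}.$$
Draw anchors $a_i$ uniformly in $[-\rho,\rho]^{d-1}\times\{0\}$, independently of each other and of the $b_i$. Set
$$P_i=\phi_{b_i},\qquad T_i=\int_0^1\phi_{(1-s)a_i+sb_i}\,ds.$$

In Family II, each mode is joined by a thin tube to a random point of a flat hub. The hub contains up to $\kappa N$ cells of side $h$. Finding a prescribed tube requires searching either the hub or a cross-section of the box around $Z$.

**Lemma 6 (Regularity).** *With probability at least $0.99$, the target (4) has second moment $O(1)$, satisfies $\|\nabla^2\log\mu\|\lessapprox\beta$, and has log-Sobolev constant $\lessapprox C$.*

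**Lemma 7 (The score locates the mode).** *Every target (4) satisfies $\mathbb E\|X-\bar x(Z)\|^2\le\sigma^2/100$.*

**Lemma 8 (Queries do not locate it).** *Let $\Psi_{\rm I}=\min\{M^d,\kappa\}$ and $\Psi_{\rm II}=\min\{M^{d-1},\kappa\sigma^{-d}\}$. Suppose an algorithm receives $Z$, makes $q$ queries as in Theorem 1(ii), and returns $\hat x$. For a random target from Family $\mathrm F\in\{\mathrm I,\mathrm{II}\}$,*
$$\mathbb P(\|\hat x-X\|\le\sigma/3)\le0.6+O(q/\Psi_{\rm F}).$$

These lemmas are proved in Appendices C and D. A rescaling then absorbs the logarithms in Lemma 6 and gives Theorem 1(ii).

## 6 Conclusion

In fixed dimension, the optimal way to estimate a score is the cheapest of three procedures: search a box, scan its boundary, or wait for a sample to land in it. Reducing sampling to scores costs nothing extra for very low-dimensional or strongly multi-modal targets. Otherwise it costs the factor in Corollary 3.

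Three limitations remain. We have not tracked the dependence of the constants on $d$. We have not optimized the dependence on $\epsilon$. Finally, unlike the self-normalized estimator, methods (b) and (c) use the values of $\beta$ and $C$, and we have not shown how to attain their rates without this knowledge.

## References

- T. Akhound-Sadegh et al. Iterated denoising energy matching for sampling from Boltzmann densities. *ICML*, 2024.
- D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
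- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- T. van Erp, D. Moroni and P. Bolhuis. A novel path sampling method for the calculation of rate constants. *Journal of Chemical Physics*, 2003.
- R. Ge, H. Lee and A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793, 2018.
- D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electronic Journal of Probability*, 2006.
- Y. He, K. Rojas and M. Tao. Zeroth-order sampling methods for non-log-concave distributions. *NeurIPS*, 2024.
- Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. *COLT*, 2025.
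- X. Huang, H. Dong, Y. Hao, Y.-A. Ma and T. Zhang. Reverse diffusion Monte Carlo. *ICLR*, 2024a.
- X. Huang, D. Zou, H. Dong, Y.-A. Ma and T. Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. *COLT*, 2024b.
- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- S. Saremi, J. W. Park and F. Bach. Chain of log-concave Markov chains. *ICLR*, 2024.
- A. Vacher, O. Chehab and A. Korba. Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. *NeurIPS*, 2025. arXiv:2501.00565.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Proofs of Lemmas 4 and 5

Throughout the appendices we use the following standard facts about log-Sobolev constants (Bakry et al., 2014, Chapter 5).

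- **(F1)** A log-Sobolev constant $C$ gives $\mathrm{Var}(f)\le C\,\mathbb E\|\nabla f\|^2$.
- **(F2)** A density on a convex set whose potential has Hessian at least $\alpha\,\mathrm{Id}$ has constant at most $1/\alpha$.
- **(F3)** Adding a function of oscillation $\omega$ to the potential multiplies the constant by at most $e^\omega$.
- **(F4)** The constant of a product is the largest constant of its factors. An $L$-Lipschitz map multiplies the constant by at most $L^2$.
- **(F5)** $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\mathbb Ef)^2)+2\,\mathrm{Var}(f)$.

### A.1 Proof of Lemma 4

The transition operator $P$ of the walk is self-adjoint on $L^2(w)$, and $0\preceq P\preceq1$ because the walk is lazy. Summing over ordered pairs,
$$\mathcal E(f)=\frac1{4\cdot3^d}\sum_{u\sim v}\min\{w(u),w(v)\}\,(f(u)-f(v))^2 .$$

**Comparison with $\mu$.** Let $f$ be bounded and let $F$ be its multilinear interpolation. For a lattice cube $\Box$, let $o_\Box$ be the oscillation of $f$ over its corners. By (1), $\mu(\Box)\lesssim w(v)$ for every corner $v$. Any two corners are neighbors, so $\sum_\Box\mu(\Box)o_\Box^2\lesssim\mathcal E(f)$. Since $\|\nabla F\|^2\le d\beta\,o_\Box^2$ on $\Box$,
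$$\mu(\|\nabla F\|^2)\lesssim\beta\,\mathcal E(f). \tag{5}$$

For $u\sim v$ we have $h^d\mu(u)\le\min\{W(u),W(v)\}$. Using $f(v)^2\le2f(u)^2+2(f(u)-f(v))^2$ and then (2), we get
$$w(f^2)\lesssim\sum_uh^d\mu(u)\sum_{v\sim u}f(v)^2\lesssim\sum_u\mu(K_u)f(u)^2+\mathcal E(f).$$
On $K_u\cap\Box$ we have $|f(u)-F|\le o_\Box$. Hence
$$w(f^2)\lesssim\mu(F^2)+\mathcal E(f). \tag{6}$$
Apply (6) to $f-\mu(F)$, and then use (F1) and (5). This gives $\mathrm{Var}_w(f)\lesssim\kappa\,\mathcal E(f)$.

**Small sets.** Suppose $w(f\ne0)\le\alpha$. Then $\mu(F\ne0)\lesssim\alpha$ by (1). Jensen's inequality gives
$$\mathrm{Ent}_\mu(F^2)\ge\mu(F^2)\log\frac1{\mu(F\ne0)}.$$
If $\alpha$ is below a suitable constant, Assumption 3, (5) and (6) therefore yield
$$w(f^2)\lesssim\Big(1+\frac\kappa{\log(1/\alpha)}\Big)\mathcal E(f). \tag{7}$$

**The starting point.** Let $y$ maximize $\log\mu(x)-\beta\|x\|^2/2$. A maximizer exists because $\mu$ is bounded. The ball of radius $2$ has mass at least $3/4$, so the maximum is at least $-O(\beta)$. Since $\sup\mu\lesssim\beta^{d/2}$, it follows that $\|y\|\lesssim1$. Moreover $\nabla\log\mu(y)=\beta y$, so Assumption 1 gives
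$$\log\mu(0)\ge\log\mu(y)-\tfrac32\beta\|y\|^2\ge-O(\beta).$$
Thus $\log(1/w(0))\lesssim\beta\le\kappa$.

**Mixing.** Let $f_t$ be the density of the walk at time $t$ with respect to $w$, and put $\chi_t=w(f_t^2)$. Then
$$\chi_t-\chi_{t+1}=\langle f_t,(1-P^2)f_t\rangle_w\ge\mathcal E(f_t).$$
In particular, $\log\chi_t\le\log\chi_0\lesssim\kappa$.

Let $f=(f_t-\chi_t/4)_+$. Then $w(f\ne0)\le4/\chi_t$ and $\mathcal E(f)\le\mathcal E(f_t)$. Also $f^2\ge f_t^2-f_t\chi_t/2$, so $w(f^2)\ge\chi_t/2$. While $\chi_t$ exceeds a suitable constant, (7) gives
$$\mathcal E(f_t)\gtrsim\chi_t(\log\chi_t)/\kappa .$$
So $\log\chi_t$ contracts by a factor $1-\Omega(1/\kappa)$ per step, and $\chi_t=O(1)$ after $O(\kappa\log\kappa)$ steps. By the variance inequality, $\chi_t-1$ also contracts by such a factor. The total variation distance is at most $\sqrt{\chi_t-1}$, which concludes the proof. ∎

### A.2 Proof of Lemma 5

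Method (a) is exact. For (c), take $O(\alpha^{-1}\log(1/\tau))$ independent samples from Lemma 4, with errors summing to at most $\tau/2$.

For (b), take $O(\log(1/\tau))$ preliminary samples, with errors summing to at most $\tau/2$. We may then treat them as exact. If one lies in $B$, the output has law $w_B$. When $w(B)>1/2$, this happens with probability at least $1-\tau/2$. It remains to analyze the boundary chain when $w(B)\le1/2$.

Let $\mathcal E_B$ be the part of $\mathcal E$ that comes from pairs inside $B$. For $f:B\to\mathbb R$, let $f^\circ$ equal $f$ on $B\setminus\partial B$ and $0$ on the rest of $\mathbb L$. Cauchy–Schwarz gives $w(f^\circ)^2\le w((f^\circ)^2)/2$. By Lemma 4,
$$w((f^\circ)^2)\le2\,\mathrm{Var}_w(f^\circ)\lesssim\kappa\,\mathcal E(f^\circ)=\kappa\,\mathcal E_B(f^\circ).$$
Now write $f^\circ=f-f\mathbf 1_{\partial B}$ and use $\mathcal E_B(f\mathbf 1_{\partial B})\le w(f^2\mathbf 1_{\partial B})$. We obtain
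$$w(f^2\mathbf 1_B)\lesssim\kappa\big[\mathcal E_B(f)+w(f^2\mathbf 1_{\partial B})\big]. \tag{8}$$

The boundary chain is reversible for $w_B$, and its transition operator is positive semidefinite. If $w_{\partial B}(f)=0$, its Dirichlet form equals the bracket in (8) divided by $2w(B)$. Subtracting a constant reduces any $f$ to this case, so the spectral gap is $\Omega(1/\kappa)$.

Taking $f=1$ in (8) gives $w(B)\lesssim\kappa\,w(\partial B)$. The initial law thus has density $O(\kappa)$ with respect to $w_B$, and $O(\kappa\log(\kappa/\tau))$ steps suffice. ∎

## B Proof of Theorem 1(i)

Let $K_B=\bigcup_{v\in B}K_v$, and note that $\mu(g_z)=(2\pi\sigma^2)^{d/2}p_\sigma(z)$. With exact draws from $w_B$, an attempt succeeds with probability
$$e^{-d/8}\mu(g_z\mathbf 1_{K_B})/W(B).$$
An accepted point has law $q_z$ conditioned on $K_B$.

Call $z$ *good* if
$$q_z(K_B^c)\le\theta,\qquad W(B)\le\theta^{-1}R^d\mu(g_z),\qquad p_\sigma(z)\ge\theta^{1+d/2}.$$
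Each condition fails for $Z$ with probability $O(\theta)$, as we now check.

- Since $h\le\sigma$, we have $\mathbb E\,q_Z(K_B^c)\le\mathbb P(\|G\|_\infty>R-1)\le2d\theta^2$. Apply Markov's inequality.
- By Fubini's theorem, $\mathbb E[W(B)/\mu(g_Z)]=(2\pi\sigma^2)^{-d/2}(2R\sigma)^dW(\mathbb L)\lesssim R^d$. Apply Markov's inequality again.
- We have $\mathbb P(\|Z\|>\theta^{-1/2})\le(1+d)\theta$. The ball of radius $\theta^{-1/2}$ has volume $O(\theta^{-d/2})$, so its subset where $p_\sigma<\theta^{1+d/2}$ has probability $O(\theta)$.

For good $z$, the acceptance probability is $\Omega(\theta R^{-d})$. Also, by (1),
$$w(B)\gtrsim\mu(K_B)\ge\mu(g_z)/2\gtrsim\sigma^d\theta^{1+d/2}.$$
We use this lower bound as $\alpha$ in method (c).

Allow $O(\theta^{-1}R^d\log(1/\theta))$ attempts, and let $\tau$ be $\theta$ divided by this number. Use the method that corresponds to the smallest term of $\Psi$. Methods (b) and (c) are needed only if $\kappa\le M^d$, in which case $\log\kappa\lesssim\log\beta$. By Lemma 5, the sampler makes at most $O(\theta^{-O(1)}\Psi\log\beta)$ queries on every input. Its expected total variation error is $O(\theta)$. This proves the posterior sampling bound.

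Now let $\hat x$ be the average of $n$ independent outputs. Couple them with exact posterior draws, so that all agree outside an event of probability $O(n\theta)$. The average of the exact draws has mean squared error at most $d\sigma^2/n$.

To control the exceptional event, note that $\|\hat x-Z\|\lesssim R\sigma$ always, and that $\mathbb E\|\bar x(Z)-Z\|^4\le\sigma^4\mathbb E\|G\|^4$. By Cauchy–Schwarz,
$$\sigma^2\mathbb E\|\hat s-\nabla\log p_\sigma(Z)\|^2=\sigma^{-2}\mathbb E\|\hat x-\bar x(Z)\|^2\lesssim\frac1n+R^2\sqrt{n\theta}.$$
Take $n$ to be a large multiple of $1/\epsilon$ and $\theta$ a small multiple of $\epsilon^4$. ∎

## C Proof of Lemma 6

**The known component.** Let $\xi(x)=(x^2+s^2)^{-1/2}$. Then $|\xi'|\le\xi^2$ and $|\xi''|\le2\xi^3$, so
$$|(\log\pi_s)'|\le|x|+1/s,\qquad|(\log\pi_s)''|\le1+3/s^2. \tag{9}$$
The normalizing constant of $\pi_s$ lies between $\sqrt{2\pi}$ and $O(\log\beta)$. Hence $\pi_s$ has second moment $O(1)$, and so does $\mu$. It also follows that
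$$\mu_0\gtrapprox1\ \text{ on }[-4,4]^d,\qquad\mu_0\gtrapprox\rho^{-d'}h^{d'-d}\ \text{ on }H:=[-4\rho,4\rho]^{d'}\times[-h,h]^{d-d'}. \tag{10}$$

Under $\pi_s$, the variable $u=x+\operatorname{arsinh}(x/s)$ has density proportional to $e^{-x(u)^2/2}$. The inverse map $x(u)$ is odd, $1$-Lipschitz and convex on $[0,\infty)$. Thus $(x^2/2)''\ge(x')^2$. The right side is at least $1/4$ when $|u|\ge u_1$, where $u_1=1+\operatorname{arsinh}(1/s)\lesssim\log\beta$.

Consequently $x(u)^2/2-\frac18\cos(u/u_1)$ has second derivative at least $1/(16u_1^2)$ everywhere. By (F2)–(F4), $\mu_0$ has log-Sobolev constant $\lessapprox1$.

**Smoothness.** Write $\phi=\Phi\psi^m$, where $\psi=(1-\|x\|^2/h^2)_+$. Since $\psi^m\ge1/4$ on the ball of radius $h/\sqrt m$, we have $\Phi\lessapprox h^{-d}$. Differentiation gives
$$h\|\nabla\phi\|+h^2\|\nabla^2\phi\|\lesssim m^2\Phi\psi^{m-2}.$$
If $\psi\ge e^{-d}$, then $\psi^{m-2}\le e^{2d}\psi^m$. Otherwise $\psi^{m-2}\le h^d$. The right side is therefore $\lessapprox\phi+1$.

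The hidden part of (4) is a mixture of translates of $\phi$. With (9) and (10), we obtain
$$h\|\nabla\mu\|+h^2\|\nabla^2\mu\|\lessapprox\mu\qquad\text{on }[-4,4]^d.$$
Hence $\|\nabla^2\log\mu\|\lessapprox\beta$ there. Outside $[-3,3]^d$ we have $\mu=\eta\mu_0/2$, and (9) gives the same bound.

**Geometry of the anchors.** Let $J$ be the number of anchors. In both families,
$$h\le r\le\rho\le1,\qquad(r/h)^{d'}\lesssim\kappa,\qquad J\asymp(\rho/r)^{d'}. \tag{11}$$
In Family I this follows from $(r/h)^d\asymp\min\{M^d,\kappa\}$, $\kappa\ge M^2$ and $M\ge M_0$. In Family II, only the inequality $r\ge h$ in the case $\rho=1$ needs checking. There,
$$r^{d-1}=1/N\ge M^dh^d\ge\kappa h^d\ge h^{d-1}.$$

For each anchor $a$, let $E_a=a+[-2r,2r]^{d'}\times[-h,h]^{d-d'}$. This box lies in $H$. We claim that, with probability at least $0.99$, no point belongs to more than $O(\log\beta)$ of these boxes.

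In Family I this is deterministic, because the anchors are $r$-separated. In Family II, cover $[-4\rho,4\rho]^{d'}$ by $O(N)$ cubes of side $r$. The number of anchors within sup-distance $2r$ of one cube is binomial with mean $O(1)$. It exceeds $t$ with probability $O(e^{-t})$. Since $N\le\beta^{d/2}$, a union bound proves the claim. We work on this event from now on.

**An inequality at the anchors.** Let $f$ be bounded and Lipschitz, with $\mu_0(f)=0$. Let $U\sim\phi$, and let $Y$ be independent and uniform on $[-1,1]^{d'}\times\{0\}^{d-d'}$. For $0\le s\le r$, the vector $X_s=a+U+sY$ lies in $E_a$. Its density is at most $\Phi h^{d'}\max\{s,h\}^{-d'}$. We have
$$\phi_a(f)=\mathbb Ef(X_r)-\int_0^r\mathbb E\langle\nabla f(X_s),Y\rangle\,ds .$$
Apply Cauchy–Schwarz to each expectation, and use
$$\int_0^r\max\{s,h\}^{-d'/2}ds\le\max\{h^{1-d'/2},r^{1-d'/2}\}\,\big(1+\log(r/h)\big).$$
By (11), $\max\{h^2(r/h)^{d'},r^2\}\lesssim C$. The result is therefore
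$$\phi_a(f)^2\lessapprox h^{d'-d}r^{-d'}\int_{E_a}\big(f^2+C\|\nabla f\|^2\big)dx .$$
Average over the anchors, using the overlap bound, (11) and (10). Then apply (F1) to $\mu_0$. This gives
$$\frac1J\sum_a\phi_a(f)^2\lessapprox\mu_0\big(f^2+C\|\nabla f\|^2\big)\lessapprox C\,\mu_0(\|\nabla f\|^2). \tag{12}$$

**Poincaré inequality.** By (F2), $\phi$ has log-Sobolev constant at most $h^2$. So for every $y$,
$$\phi_y(f^2)\le\phi_y(f)^2+h^2\phi_y(\|\nabla f\|^2). \tag{13}$$
In Family I, every bump is centered at an anchor. In Family II, differentiating along the segment shows that, for $y\in[a_i,b_i]$,
$$|\phi_y(f)-\phi_{a_i}(f)|\le\|b_i-a_i\|\,T_i(\|\nabla f\|).$$
Hence $\phi_y(f)^2\lesssim\phi_{a_i}(f)^2+T_i(\|\nabla f\|^2)$.

Integrate (13) over the bumps in (4), apply (12), and add the contribution of $\mu_0$. Since $\eta$ is a constant, in both families
$$\mathrm{Var}_\mu(f)\le\mu(f^2)\lessapprox C\,\mu(\|\nabla f\|^2). \tag{14}$$
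The variance bound extends to every bounded Lipschitz $f$ by subtracting a constant.

**Log-Sobolev inequality.** Write $\mu=\sum_j\omega_j\mu_j$, where the components are $\mu_0$, single bumps and, in Family II, the tubes $T_i$. All weights satisfy $\omega_j\gtrsim h^d$.

Every component has log-Sobolev constant $\lessapprox1$. For a tube this follows from (F4), since the uniform law on $[0,1]$ is a Lipschitz image of a Gaussian. Using $\mu_j(f^2)\le\mu(f^2)/\omega_j$, we find
$$\mathrm{Ent}_\mu(f^2)=\sum_j\omega_j\mathrm{Ent}_{\mu_j}(f^2)+\sum_j\omega_j\mu_j(f^2)\log\frac{\mu_j(f^2)}{\mu(f^2)}\lessapprox\mu(\|\nabla f\|^2)+\mu(f^2).$$
Apply this to $f-\mu(f)$, and conclude with (F5) and (14). ∎

## D Proofs of Lemmas 7 and 8 and of Theorem 1(ii)

### D.1 Proof of Lemma 7

Let $\tilde x(z)=b_i$ if $\|z-b_i\|<A\sigma/2$ for some $i$, and $\tilde x(z)=z$ otherwise. We always have $\|\tilde x(Z)-X\|\le\sigma(A/2+\|G\|)$.

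If $X$ is drawn from $P_i$, then $\|X-b_i\|\le\sigma/40+h\le\sigma/20$. If also $\|G\|<A/2-1$, then $\tilde x(Z)=b_i$. By (3),
$$\mathbb E\|\tilde x(Z)-X\|^2\le\sigma^2/400+\sigma^2/200.$$
The posterior mean does at least as well. ∎

### D.2 Proof of Lemma 8

With probability $1-\eta\ge0.9$, the point $X$ is drawn from the part $(1-\eta)N^{-1}\sum_iP_i$ of (4). Condition on this event, on the index $i$, on the algorithm's randomness, and on all $a_j,b_j$ with $j\ne i$. Drop the index $i$.

Now $Z=b+\zeta+\sigma G$, where $b$ is uniform on $D$ and $\|\zeta\|\le\sigma/20$. The variables $b,\zeta,G$ and, in Family II, the anchor $a$ are independent.

Let $S$ be the support of $P_i+T_i$. Let $\mu^-$ be the function (4) with its $i$-th summand deleted. It is fixed by our conditioning, and it equals $\mu$ in a neighborhood of every point outside $S$.

Run the algorithm with input $z$ against $\mu^-$, stopping after $q$ queries. Call its queries $x_1(z),\dots,x_q(z)$ and its output $x_0(z)$. If no $x_j(Z)$ with $j\ge1$ lies in $S$, the true run is identical. The conditional success probability is therefore at most
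$$\mathbb P(Z\notin D)+\mathbb P\big(Z\in D,\ \|x_0(Z)-b\|\le\sigma/2\big)+\sum_{j=1}^q\mathbb P\big(Z\in D,\ x_j(Z)\in S\big). \tag{15}$$

The first term is at most $\mathbb E\|\zeta+\sigma G\|_1/(A\sigma)\le d/A\le0.1$.

Given $a$, the pair $(b,Z)$ has density at most $\mathrm{vol}(D)^{-1}(2\pi\sigma^2)^{-d/2}$. So for any measurable family of sets $E(z,a)\subset D$ of volume at most $v$,
$$\mathbb P\big(Z\in D,\ b\in E(Z,a)\big)\le(2\pi\sigma^2)^{-d/2}v. \tag{16}$$
A ball of radius $\sigma/2$ has volume at most $\sigma^d$. Hence the second term of (15) is at most $(2\pi)^{-1/2}<0.4$. It remains to bound each term of the sum. Write $x=x_j(Z)$.

**Family I.** If $x\in S$, then $b$ lies within $h$ of $x-\Gamma$. This set has volume at most $(2kh)^d$. By (16), the probability is $O((k/M)^d)=O(1/\Psi_{\rm I})$.

**Family II.** If $x\in S$, then $\|x-(1-s)a-sb\|\le h$ for some $s\in[0,1]$.

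If $s\ge1/2$, then $b$ lies within $2h$ of the line through $a$ and $x$. The part of $D$ with this property has volume $O(\sigma h^{d-1})$. By (16), this case has probability $O(M^{-(d-1)})$.

If $s\le1/2$, let $s_0$ be the last coordinate of $x$ divided by that of $b$. The last coordinate of $a$ is $0$ and that of $b$ is at least $1$, so $|s-s_0|\le h$. It follows that $s_0\le3/4$ and
$$\|x-(1-s_0)a-s_0b\|\lesssim h.$$
Thus $a$ lies in a ball of radius $O(h)$ determined by $(b,Z)$. Since $a$ is independent of $(b,Z)$, this case has probability $O((h/\rho)^{d-1})$.

Finally, both $M^{d-1}$ and $(\rho/h)^{d-1}=\min\{h^{-(d-1)},\kappa N\}$ are $\Omega(\Psi_{\rm II})$. ∎

### D.3 Proof of Theorem 1(ii)

Replacing $C$ by $\min\{C,\beta^d\}$ shrinks the class and leaves $\Psi$ unchanged, so assume $C<\infty$. If $M^{d-1}\le\kappa$, then $\Psi\le2\Psi_{\rm I}$ and we use Family I. Otherwise $\Psi\le2\Psi_{\rm II}$ and we use Family II.

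First work under the conditions of Section 5.2. Suppose an estimator has accuracy $1/100$ on all targets that satisfy the conclusion of Lemma 6. Put $\hat x=Z+\sigma^2\hat s$. For a fixed target, $\hat x$ and $X$ are independent given $Z$. By Lemma 7,
$$\mathbb E\|\hat x-X\|^2=\mathbb E\|\hat x-\bar x(Z)\|^2+\mathbb E\|\bar x(Z)-X\|^2\le\sigma^2/50 .$$
An exact posterior draw obeys the same bound. In either case, Markov's inequality gives $\mathbb P(\|\hat x-X\|>\sigma/3)\le0.18$.

Allow $0.01$ for the exceptional event in Lemma 6, and $0.01$ for the error of an approximate posterior sampler. The success probability is then at least $0.8$. Lemma 8 forces $q\gtrsim\Psi$.

It remains to bring these targets into the prescribed class. Let $\lambda=c_0(\log\beta)^{c_0}$, with $c_0(d)$ large. Run the construction with parameters
$$\beta'=\beta/\lambda^4,\qquad C'=C,\qquad\sigma'=\lambda\sigma .$$
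The hypothesis of (ii) ensures $\sigma'\le1/(2A)$, and we have $M'=M/\lambda$. If $M'<M_0$, then $\Psi\lessapprox1$ and there is nothing to prove.

Otherwise, shrink the resulting targets by the map $x\mapsto x/\lambda$. This divides the second moment and the log-Sobolev constant by $\lambda^2$, and multiplies the Hessian by $\lambda^2$. By Lemma 6, for large $c_0$ the new targets satisfy Assumptions 1–3 and $\|\nabla^2V\|\le\beta$.

The noise level becomes $\sigma$, and both notions of error are scale invariant. The number of queries is therefore $\Omega(\Psi')$, where $\Psi'\ge\lambda^{-d-4}\Psi$ is computed with the primed parameters. ∎

## E Proofs of Proposition 2 and Corollary 3

### E.1 Proof of Proposition 2

We truncate the importance weights, as in Chatterjee and Diaconis (2018). Let
$$\omega_i=\mu(Z+\sigma G_i)/p_\sigma(Z),\qquad u=\sigma\nabla\log p_\sigma(Z).$$
The posterior satisfies Assumption 1 with constant $\beta+\sigma^{-2}\le2\beta$. By (2), its density is $O(\beta^{d/2})$. Hence $\omega_i\lesssim M^de^{\|G_i\|^2/2}$.

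Given $Z$, the vector $(\hat D,\hat N)=n^{-1}\sum_i\omega_i(1,G_i)$ has mean $(1,u)$. After averaging over $Z$, we have $\mathbb E[\omega_i\varphi(G_i)]=\mathbb E\varphi(G)$ for every $\varphi\ge0$.

Split each summand according to whether $\|G_i\|^2\le t$. Bound the first part through its conditional variance and the second through its first moment. This gives
$$\mathbb E\|(\hat D,\hat N)-(1,u)\|\lesssim\sqrt{M^de^{t/2}/n}+e^{-t/4}.$$
Put $\theta=(M^d/n)^{1/8}\le1/2$ and choose $t$ with $e^{-t/4}=\theta^2$. The right side is then $O(\theta^2)$.

With probability $1-O(\theta)$, the deviation is at most $\theta$, and then $\|\hat N/\hat D-u\|\le2\theta(1+\|u\|)$. On the remaining event, use $\|\hat N/\hat D\|\le\max_i\|G_i\|$. We have $\mathbb E\max_i\|G_i\|^4\lesssim\log^2n$ and $\mathbb E\|u\|^4\le\mathbb E\|G\|^4$. By Cauchy–Schwarz,
$$\mathbb E\|\hat N/\hat D-u\|^2\lesssim\sqrt\theta\,\log n.$$
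Since $\hat N/\hat D=\sigma\hat s_n(Z)$, this is the claim. ∎

### E.2 Proof of Corollary 3

**Sampling, upper bound.** Run the rejection sampler of Section 4.1 with $g_z$ replaced by $1$. Either take $B=\mathbb L$ and use Lemma 4, or enumerate $B=\mathbb L\cap[-6,6]^d$. In the second case $\mu(K_B)\ge24/25$. In both cases the acceptance probability is $\Omega(1)$. Thus $Q^{\rm samp}\lessapprox\min\{\kappa,\beta^{d/2}\}$.

**Sampling, lower bound.** Use Family I with $\sigma=1/(2A)$, so that $N=1$. A fixed point lies in the support $S$ of $P_1$ with probability
$$O((kh)^d)=O\big(1/\min\{\kappa,\beta^{d/2}\}\big).$$
As in Appendix D.2, compare with the run against $\mu^-$, which is independent of $b_1$. A sampler making $q$ queries outputs a point of $S$ with probability $O((q+1)/\min\{\kappa,\beta^{d/2}\})$. But $\mu(S)\ge0.9$, so a correct sampler does so with probability at least $0.8$. Rescaling as in Appendix D.3 completes the bound.

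**The hardest score.** If $\kappa\ge\beta^{(d-1)/2}$, then $\sup_\sigma\Psi=\Psi(1)=\min\{\kappa,\beta^{d/2}\}$ up to a factor $2$.

Otherwise, the increasing function $M^{d-1}$ meets the decreasing function $\kappa\sigma^{-d}$ at
$$\sigma_*=\big(C\beta^{-(d-3)/2}\big)^{1/(2d-1)}\in[\beta^{-1/2},1].$$
Their common value is at least $\kappa$, so $\sup_\sigma\Psi\asymp\kappa\sigma_*^{-d}$.

Finally, $\Psi(\sigma/\lambda)\ge\lambda^{-d}\Psi(\sigma)$ for $\lambda\ge1$. Restricting $\sigma$ to the range of Theorem 1(ii) therefore changes the supremum only by logarithmic factors. Theorem 1 gives the result. ∎
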